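\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\TV}{{\rm TV}}
\newcommand{\KL}{{\rm KL}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\Pois}{{\rm Pois}}
\newcommand{\He}{{\rm He}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\step}[1]{\medskip\par\noindent\textbf{Step #1.}}
\allowdisplaybreaks

\begin{document}

\title{Converting Poisson mixture samples into Gaussian mixture samples, and beyond}
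\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider $n$ counts from a Poisson mixture with an unknown mixing distribution $Q$ on $[0,\theta_*]$. We show that they can be converted into $n$ independent draws from $Q*\cN(0,\sigma^2)$, with a total variation error that vanishes uniformly in $Q$, if and only if $\sigma^2\ge\theta_*$. For a broad class of pairs of mixture models, we also determine how many observations of one model can be produced per observation of the other. The answer is the reciprocal of the best constant in the ``less noisy'' comparison of the two kernels.
\end{abstract}

\section{Introduction and main results}

A mixing distribution is hard to estimate, but its convolution with a Gaussian can be easy. This paper asks how far that phenomenon goes. Let $X_1,\dots,X_n$ be independent draws from the Poisson mixture
\begin{equation}\label{eq:model}
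h_Q(x)=\int_0^{\theta_*}\Pois(x;\theta)\dd Q(\theta),\qquad x=0,1,2,\dots,
\end{equation}
where $\Pois(x;\theta)=e^{-\theta}\theta^x/x!$, the bound $\theta_*>0$ is known, and $Q$ is not.

In the Wasserstein distance $W_1$, the minimax rate for $Q$ is only $\log\log n/\log n$ \citep{Miao24}. The picture changes under the Gaussian-smoothed optimal transport (GOT) distance of \citet{Goldfeld20},
\[
W_1^\sigma(Q,Q')=W_1\big(Q*\cN(0,\sigma^2),\,Q'*\cN(0,\sigma^2)\big).
\]
For the nonparametric maximum likelihood estimator (NPMLE), \citet{Han23} obtained the rate $n^{-1/10+o(1)}$ and \citet{Teh23} obtained $n^{-1/4+o(1)}$. \citet{Lim24} then proved the rate $n^{-1/2}$, up to logarithms when $\sigma^2\ge4\theta_*$ and up to a factor $n^{O(1/\log\log n)}$ otherwise.

For this one loss, then, the counts are nearly as useful as a direct sample from $Q*\cN(0,\sigma^2)$. Are they as useful for \emph{every} statistical purpose? The quantity that decides this is the deficiency of \citet{LeCam64},
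\[
\delta_\sigma(n,m)=\inf_\Lambda\ \sup_{Q\in\cP([0,\theta_*])}\TV\Big(\Lambda h_Q^{\otimes n},\ \big(Q*\cN(0,\sigma^2)\big)^{\otimes m}\Big).
\]
The infimum is over randomized maps $\Lambda$ from $n$ counts to $m$ real numbers, which may not depend on $Q$.

Converting the counts one at a time cannot work. Every randomized map preserves the inequality $\Pois(\cdot\,;0)\le e^{\theta_*}\Pois(\cdot\,;\theta_*)$, whereas Gaussian likelihood ratios are unbounded. The worst-case error for a single observation is therefore already bounded away from zero. Our main result is that the counts can be converted jointly, with a sharp threshold.

\begin{theorem}\label{thm:main}
The following hold in the Poisson mixture model \eqref{eq:model}.
\begin{itemize}
\item[(i)] If $\sigma^2\ge\theta_*$, then $\delta_\sigma(n,n)\le C(\theta_*)\,n^{-1/(15\log\log n)}$ for all $n\ge16$.
\item[(ii)] Let $\sigma^2\ge\theta_*$, and let $\eta_\sigma$ be the smallest constant such that
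\[
\KL\big(Q*\cN(0,\sigma^2)\,\Vert\,Q'*\cN(0,\sigma^2)\big)\le\eta_\sigma\,\KL(h_Q\Vert h_{Q'})\quad\text{for all }Q,Q'\in\cP([0,\theta_*]).
\]
For $\rho>0$, we have $\delta_\sigma(n,\lfloor\rho n\rfloor)\to0$ if and only if $\rho\le1/\eta_\sigma$. Moreover, $\eta_\sigma=1$ if $\sigma^2=\theta_*$ and $\eta_\sigma<1$ if $\sigma^2>\theta_*$. If $\theta_*\le1$, then $1/\eta_\sigma=\sigma^2/\theta_*$.
\item[(iii)] If $\sigma^2<\theta_*$, then for $\kappa\ge0$,
\[
\delta_\sigma\big(n,\lfloor n^{1-\kappa/\log\log n}\rfloor\big)\to
\begin{cases}1,&\text{if }\kappa<\log(\theta_*/\sigma^2),\\0,&\text{if }\kappa>\log(\theta_*/\sigma^2).\end{cases}
\]
In particular, $\delta_\sigma(n,n)\to1$.
\end{itemize}
\end{theorem}

By part (i), any procedure designed for a Gaussian mixture sample can be run on the converted counts. For every loss with values in $[0,1]$, even one that depends on $n$, its risk changes by $o(1)$ uniformly in $Q$. So constants, limit laws and coverage probabilities transfer along with rates. For example, the Kolmogorov--Smirnov band for the distribution function of $Q*\cN(0,\sigma^2)$ has asymptotically exact coverage, uniformly over all $Q$, discrete or not. Likewise, the $W_1$-projection of the converted empirical measure onto the Gaussian mixtures has GOT error $O_P(n^{-1/2})$, with no logarithm. Part (ii) shows that above the threshold one can produce strictly more observations than one started with.

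The closest earlier result is \citet[Theorem 1]{Teh23}: two Poisson mixtures at total variation distance $\epsilon$ give Gaussian mixtures at distance at most $\epsilon^{1/2+o(1)}$. The ratio $\theta_*/\sigma^2$ already appears in their lower-order factor. That theorem compares distances and does not give a map between samples. Maps between single observations of different models are studied by \citet{Lou24}, and enlarging a sample within one model by \citet{Axelrod24}.

In regular parametric models, local comparison of experiments reduces to comparison of Fisher informations \citep{Hansen74,LeCam86}. Localization by a pilot sample is standard in the theory of asymptotic equivalence \citep{Nussbaum96}. We build on both ideas. The difficulty here is that the model is infinite-dimensional and ill-posed, no regularity is imposed on $Q$, and at $\sigma^2=\theta_*$ the comparison of informations has no slack.

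Theorem \ref{thm:general} below extends part (ii) to general pairs of kernels. It identifies the less noisy order of \citet{Korner77} with asymptotic convertibility of mixture samples. This differs from the large-sample Blackwell order of \citet{Mu21}, where all observations share one of two states and R\'enyi divergences decide the comparison. Theorem \ref{thm:def} locates the critical variance for every discrete exponential family.

\paragraph{Notation.} $\cP(\Theta)$ is the set of probability measures on $\Theta$. We identify densities with measures and write $hU$ or $\E_hU$ for integrals. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$, and $A_+$ is the positive part of a symmetric matrix $A$. The density of $\cN(\theta,\sigma^2)$ is $\varphi_\theta$, and $\He_k$ is the monic Hermite polynomial of degree $k$. Constants $C$ may change from line to line.

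\section{Models and methods}

Let $f(x;\theta)$ and $r(y;\theta)$, $\theta\in\Theta$, be known, jointly measurable probability densities. They are taken with respect to $\sigma$-finite measures on standard Borel spaces $\mathcal X$ and $\mathcal Y$, and we omit these measures from integrals. We call $f$ the \emph{source} and $r$ the \emph{target}. For a finite signed measure $\nu$ on $\Theta$, put
\[
h_\nu=\int f(\cdot\,;\theta)\dd\nu(\theta),\qquad q_\nu=\int r(\cdot\,;\theta)\dd\nu(\theta).
\]
The two quantities to be related are
\begin{align*}
\delta(n,m)&=\inf_\Lambda\sup_{Q\in\cP(\Theta)}\TV\big(\Lambda h_Q^{\otimes n},q_Q^{\otimes m}\big),\\
\eta&=\inf\big\{L>0:\ \KL(q_Q\Vert q_{Q'})\le L\,\KL(h_Q\Vert h_{Q'})\text{ for all }Q,Q'\in\cP(\Theta)\big\},
\end{align*}
with $\inf\emptyset=\infty$. The source is \emph{less noisy} than the target if $\eta\le1$.

The main sources beyond the Poisson are the discrete exponential families
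\begin{equation}\label{eq:def}
f(x;\theta)=g(\theta)w(x)\theta^x,\qquad x=0,1,2,\dots,\quad\theta\in[0,\theta_*],
\end{equation}
where all $w(x)>0$ and $\theta_*$ is below the radius of convergence of $1/g(\theta)=\sum_xw(x)\theta^x$.

The obvious way to convert is to sample from a fitted density, such as the smoothed NPMLE. This adds fresh sampling noise on top of the estimation error. Our method instead makes the estimation error serve as part of the sampling noise of the output. It has three ingredients, all computed from a small pilot sample:
\begin{itemize}
\item fitted densities $\tilde h$ on $\mathcal X$ and $\tilde q>0$ on $\mathcal Y$;
\item a function $\psi:\mathcal Y\to\R^K$ with $\E_{\tilde q}\psi=0$, $\E_{\tilde q}\psi\psi^\top=I$ and $|\psi|\le B$;
\item a function $u:\mathcal X\to\R^K$ with mean zero and covariance $\tilde\Sigma$ under $\tilde h$.
\end{itemize}
They will be chosen so that $q_Q\approx(1+t^\top\psi)\tilde q$ with $t=\E_{h_Q}u$. Algorithm \ref{alg} uses the remaining observations to decide what the sum of $\psi$ over the output should be. It then draws the output sequentially, steering towards that sum. Sequential tilts of this type have been used to approximate conditioned random walks \citep{Broniatowski14}. Each draw can be made by rejection from $\tilde q$ with acceptance probability $2/3$.

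\begin{algorithm}[ht]
\caption{Steered resampling}\label{alg}
\KwIn{observations $X_1,\dots,X_N$, output size $m\ge2$, and a noise level $s>0$}
set $\ell=\lceil\sqrt m\,\rceil$, $M=m+\ell$, and $S=(M/N)\tilde\Sigma$\;
draw $Z\sim\cN\big(0,(I-S)_++s^2I\big)$ and set $T_M=(M/N)\sum_{j=1}^Nu(X_j)+\sqrt M\,Z$\;
\For{$i=M,M-1,\dots,\ell+1$}{
set $a_i=T_i/i$ if $|T_i/i|\le1/(2B)$, and $a_i=0$ otherwise\;
draw $Y_i$ from $(1+a_i^\top\psi)\tilde q$ and set $T_{i-1}=T_i-\psi(Y_i)$\;
}
\KwOut{$Y=(Y_{\ell+1},\dots,Y_M)$}
\end{algorithm}

\section{Theory}

We begin with a finite-sample guarantee for the algorithm, with its ingredients held fixed.

\begin{theorem}\label{thm:alg}
Let $X_1,\dots,X_N$ be independent with density $h$, and let $t$ and $\Sigma$ be the mean and covariance of $u$ under $h$. For every density $q$ on $\mathcal Y$, the output of Algorithm \ref{alg} satisfies
\begin{align*}
\TV\big({\rm Law}(Y),q^{\otimes m}\big)\le C\Big[&\sqrt m\,\big\|q/\tilde q-1-t^\top\psi\big\|_{L^2(\tilde q)}+\|(S-I)_+\|_F+\frac MN\|\Sigma-\tilde\Sigma\|_F\\
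&+\sqrt K\,s^2+\Big(\frac MN\Big)^{3/2}\frac{\E_h|u|^3}{s^3\sqrt N}+\big(B^3|t|\log m+B^6m^{-1/4}\big)^{1/2}\Big],
\end{align*}
where $C$ is a universal constant.
\end{theorem}

The general conversion theorem uses two assumptions.

\begin{assumption}\label{as:source}
$\Theta$ is a compact metric space and $\theta\mapsto f(\cdot\,;\theta)$ is continuous in $L^1$. There are $Q_0\in\cP(\Theta)$ and $C_0<\infty$ such that $f(\cdot\,;\theta)\le C_0\pi$ for all $\theta$, where $\pi=h_{Q_0}$.
\end{assumption}

\begin{assumption}\label{as:target}
There is a measurable $\underline r>0$ with $r(\cdot\,;\theta)\ge\underline r$ for all $\theta$. Let $\HH$ be the Hilbert space with norm $\|v\|_\HH^2=\int v^2/\underline r$. There is $\xi:\mathcal X\to\HH$ with $\E_\pi\|\xi\|_\HH^2<\infty$ and $\int\xi(x)f(x;\theta)=r(\cdot\,;\theta)$ for all $\theta$.
\end{assumption}

The second assumption says that the target density has an unbiased estimator of finite variance. Neither the size of this variance nor the choice of $\xi$ affects the answer.

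\begin{theorem}\label{thm:general}
Let $\rho>0$.
\begin{itemize}
\item[(i)] For any source and target, $\rho\eta>1$ implies $\liminf_n\delta(n,\lfloor\rho n\rfloor)>0$. If $\eta=\infty$, then $\delta(n,\lfloor\rho n\rfloor)\to1$.
\item[(ii)] Under Assumptions \ref{as:source} and \ref{as:target}, $\eta$ is finite, and $\rho\eta\le1$ implies $\delta(n,\lfloor\rho n\rfloor)\to0$.
\end{itemize}
In particular, under these assumptions $\delta(n,n)\to0$ if and only if the source is less noisy than the target.
\end{theorem}

\begin{corollary}\label{cor:finite}
If $\Theta,\mathcal X,\mathcal Y$ are finite and $r>0$, then $\delta(n,\lfloor\rho n\rfloor)\to0$ if and only if $\rho\eta\le1$.
\end{corollary}

For a noiseless source, $\eta$ is the strong data processing constant of the channel $r$. The corollary then says that $n$ clean draws from an unknown distribution yield $n/\eta$ independent noisy draws, and asymptotically no more.

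We return to the Gaussian target $r(\cdot\,;\theta)=\varphi_\theta$. For a family \eqref{eq:def}, define
\[
V_k=\sum_{x\ge k}\frac{w(x-k)^2}{w(x)}\,\theta_*^x,\qquad\sigma_*^2=\limsup_{k\to\infty}\,(V_k/k!)^{1/k},
\]
and set $\sigma_*^2=\infty$ if some $V_k$ is infinite.

\begin{theorem}\label{thm:def}
Consider the source \eqref{eq:def} and the Gaussian target. If $\sigma^2>\sigma_*^2$, then $0<\eta<\infty$, and $\delta(n,\lfloor\rho n\rfloor)\to0$ if and only if $\rho\le1/\eta$. If $\sigma^2<\sigma_*^2$, then $\delta(n,\lfloor\rho n\rfloor)\to1$ for every $\rho>0$.

For the negative binomial family, $\sigma_*^2=0$. For $w(x)=(x!)^{-\alpha}$, the value of $\sigma_*^2$ is $0$ if $0<\alpha<1$, is $\theta_*$ if $\alpha=1$, and is $\infty$ if $\alpha>1$.
\end{theorem}

Thus GOT error $O_P(n^{-1/2})$ is attainable whenever $\sigma^2>\sigma_*^2$. The boundary $\sigma^2=\sigma_*^2$ is settled here only for the Poisson, by a separate argument that uses the next bound.

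\begin{proposition}\label{prop:eta}
If $\sigma^2\ge\theta_*$, then $\theta_*/\sigma^2\le\eta_\sigma\le\max\{\theta_*/\sigma^2,\ 1-e^{-\theta_*^2/\sigma^2}\}$.
\end{proposition}

Finally, Theorem \ref{thm:general} covers vector counts and the opposite direction.

\begin{corollary}\label{cor:reverse}
We have $\delta(n,n)\to0$ in each of the following cases.
\begin{itemize}
\item[(i)] $\Theta=[0,\theta_*]^d$ with $d$ fixed, the source is $\prod_j\Pois(x_j;\theta_j)$, and the target is $\cN(\theta,\sigma^2I)$ with $\sigma^2>\theta_*$.
\item[(ii)] $\Theta=[\theta_-,\theta_*]$, the source is $\cN(\theta,\sigma^2)$ with $0<\sigma^2<\theta_-$, and the target is $\Pois(\cdot\,;\theta)$.
\end{itemize}
\end{corollary}

On $[\theta_-,\theta_*]$, the Poisson mixture experiment therefore lies asymptotically between two Gaussian deconvolution experiments. Lower bounds for bounded losses transfer as well as upper bounds.

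\section{Proofs}

Throughout, $b=\theta_*$. For a finite positive measure $G$ and a finite signed measure $\nu$ with $\nu(\Theta)=0$, define the Fisher informations
\[
J_h(G,\nu)=\int h_\nu^2/h_G,\qquad J_q(G,\nu)=\int q_\nu^2/q_G,
\]
with $0/0=0$. For functions on $\mathcal Y$, write $\langle v,z\rangle=\int vz$.

We record three elementary facts. First, $\partial_\theta^k\varphi_\theta(y)=\sigma^{-k}\He_k((y-\theta)/\sigma)\varphi_\theta(y)$, and $\sigma^k\He_k((Y-\theta_0)/\sigma)$ has mean $(\theta-\theta_0)^k$ when $Y\sim\varphi_\theta$. Second, $\sum_x\Pois(x;\theta)\Pois(x;\theta')/\Pois(x;b)=e^{(\theta-b)(\theta'-b)/b}$. For the Poisson source this gives
\begin{equation}\label{eq:fock}
\sum_x\frac{h_\nu(x)^2}{\Pois(x;b)}=\sum_{k\ge0}\frac1{k!\,b^k}\Big(\int(\theta-b)^k\dd\nu\Big)^2.
\end{equation}
Third, $\binom{k+j}j\le(1+k^{-1/2})^{k+j}k^{j/2}$ for $k\ge1$, and hence
\begin{equation}\label{eq:laguerre}
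1\le\sum_{j\ge0}\binom{k+j}j\frac{b^j}{j!}\le e^{C\sqrt k}.
\end{equation}

\subsection{Proofs of main results}

\begin{proof}[Proof of Theorem \ref{thm:alg}]
Note that $1\le K\le B^2$. We may assume $|t|\le1/(4B)$, since otherwise the last term makes the bound trivial. Let $q^t=(1+t^\top\psi)\tilde q$. This is a density, $q^t\ge\frac34\tilde q$, and $\E_{q^t}\psi=t$. By subadditivity of the squared Hellinger distance,
\[
\TV\big(q^{\otimes m},(q^t)^{\otimes m}\big)^2\le m\int(q-q^t)^2/q^t\le\tfrac43m\,\|q/\tilde q-1-t^\top\psi\|_{L^2(\tilde q)}^2.
\]
It remains to compare the output with $(q^t)^{\otimes m}$.

\step1 We show that $T_M$ is nearly $\cN(Mt,MI)$. Write
\[
\frac{T_M-Mt}{\sqrt M}=\frac{\sqrt M}N\sum_{j=1}^N\big(u(X_j)-t\big)+Z.
\]
The covariance of $Z$ is at least $s^2I$. So for each Borel set $E$, the function $x\mapsto\mathbb P(x+Z\in E)$ has third directional derivatives bounded by $Cs^{-3}$. Lindeberg's method then replaces the summands by Gaussians of the same covariance, at a total variation cost of $Cs^{-3}(M/N)^{3/2}N^{-1/2}\E_h|u|^3$. The resulting law is $\cN(0,I+A)$, where
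\[
A=(S-I)_++s^2I+(M/N)(\Sigma-\tilde\Sigma).
\]
Finally, $\TV(\cN(0,I+A),\cN(0,I))\le C\|A\|_F$. This is Pinsker's inequality if $\|A\|_F\le1/2$, and is trivial otherwise. At the cost of the four middle terms in the theorem, we may thus assume $T_M\sim\cN(Mt,MI)$.

\step2 Let $\mathbb A$ be the resulting law of $(Y,T_\ell)$. Let $\mathbb I$ be the ideal law, under which $Y\sim(q^t)^{\otimes m}$ and $T_\ell\sim\cN(\ell t,\ell I)$ are independent. Under both laws, put $T_i=T_\ell+\sum_{\ell<j\le i}\psi(Y_j)$ and define $a_i$ as in the algorithm. Let $g_i$ be the density of $\cN(it,iI)$. Given $Y$, the map $T_M\mapsto T_\ell$ is a translation. Therefore
\[
\frac{{\rm d}\mathbb A}{{\rm d}\mathbb I}=\frac{g_M(T_M)}{g_\ell(T_\ell)}\prod_{i=\ell+1}^MR_i,\qquad R_i=\frac{1+a_i^\top\psi(Y_i)}{1+t^\top\psi(Y_i)}.
\]
All expectations in the rest of this proof are under $\mathbb I$. Since $\E_{q^t}|\psi-t|^2\le K(1+B|t|)$,
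\begin{equation}\label{eq:gausspart}
\E\log\frac{g_\ell(T_\ell)}{g_M(T_M)}=\frac K2\log\frac M\ell-\frac K2+\frac{\E|T_M-Mt|^2}{2M}\le\frac K2\log\frac M\ell+\frac{KB|t|}2.
\end{equation}

\step3 We show that the factors $R_i$ cancel the logarithm in \eqref{eq:gausspart}. Put
\[
D_i=T_i/i-t,\qquad U_i=\frac{D_i^\top\psi(Y_i)}{1+t^\top\psi(Y_i)}.
\]
If $|D_i|\le1/(4B)$, then $R_i=1+U_i$ and $|U_i|\le\frac43B|D_i|\le\frac13$. Otherwise, $R_i\ge2/5$ gives $-\log R_i\le1\le-U_i+U_i^2/2+3/2$. In both cases,
\[
-\log R_i\le-U_i+U_i^2/2+96B^3|D_i|^3.
\]
Now $D_i=(\psi(Y_i)-t)/i+D_i'$, where $D_i'$ is centered, is independent of $Y_i$, and has $\E|D_i'|^2\le K(1+B|t|)/i$. Integrating over $Y_i\sim q^t$ cancels one factor $1+t^\top\psi$, so
\[
\E U_i=\frac Ki,\qquad\E U_i^2\le(1+2B|t|)\Big(\E|D_i'|^2+\frac{4B^4}{i^2}\Big).
\]
Expanding the fourth moment of a sum of independent centered vectors gives $\E|D_i|^4\le CB^4/i^2$. It follows that
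\[
-\E\log R_i\le-\frac K{2i}+C\Big(\frac{B^3|t|}i+\frac{B^6}{i^{3/2}}\Big).
\]
Sum over $i$, add \eqref{eq:gausspart}, and use $\log(M/\ell)-\sum_{i=\ell+1}^M1/i\le1/\ell$. This yields
\[
\KL(\mathbb I\Vert\mathbb A)\le C\big(B^3|t|\log m+B^6\ell^{-1/2}\big).
\]
Pinsker's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Step 1 proves (i), and Steps 2--4 prove (ii).

\step1 Suppose $\rho\eta>1$. By Lemma \ref{lem:fisher}, there are $G\in\cP(\Theta)$ and $\nu$ with $\nu(\Theta)=0$ and $|\nu|\le G/2$ for which $\rho J_q>J_h$. Consider the mixing distributions $G+t\nu/\sqrt n$, with $t\in\R$ fixed and $n$ large. The scores $h_\nu/h_G$ and $q_\nu/q_G$ are bounded, so both models are locally asymptotically normal. Let $\Phi$ be the standard normal distribution function. The total variation distance between the samples at $t$ and $t'$ converges to
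\[
2\Phi\big(|t-t'|\sqrt{J_h}/2\big)-1\ \text{ for the source},\qquad2\Phi\big(|t-t'|\sqrt{\rho J_q}/2\big)-1\ \text{ for the target}.
\]
Randomized maps do not increase total variation. Hence $2\liminf\delta(n,\lfloor\rho n\rfloor)$ is at least the difference of these limits, which is positive for $t\ne t'$.

If $\eta=\infty$, then $J_h/J_q$ can be made arbitrarily small. Apply Lemma \ref{lem:many} to $t_i=iA/\sqrt{\rho J_q}$, $i=1,\dots,R$. Letting in turn $n\to\infty$, $J_h/J_q\to0$, $A\to\infty$ and $R\to\infty$ gives $\delta(n,\lfloor\rho n\rfloor)\to1$.

\step2 Now let the two assumptions hold. We construct unbiased estimators of nearly optimal variance.

We have $\|v\|_1\le\|v\|_\HH$, so $\HH_0=\{v\in\HH:\int v=0\}$ is closed. Replace $\xi$ by its projection onto $\HH_0$. It still satisfies
\begin{equation}\label{eq:unbiased}
\textstyle\int\xi\,h_\nu=q_\nu\qquad\text{whenever }\nu(\Theta)=0.
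\end{equation}
By Cauchy--Schwarz, $J_q(G,\nu)\le\|q_\nu\|_\HH^2\le C_0\E_\pi\|\xi\|_\HH^2\,J_h(G,\nu)$ for $G\in\cP(\Theta)$. Thus $\eta<\infty$ by Lemma \ref{lem:fisher}. In the same way,
\begin{equation}\label{eq:cont}
\|q_Q-q_{Q'}\|_1\le C\|h_Q-h_{Q'}\|_1^{1/2}.
\end{equation}

Assume $\rho\eta\le1$ and fix $\gamma\in(0,1/2)$. Below, $C$ does not depend on $\gamma$. We claim that for each $Q_1$ there is $\xi_1\in L^2(\pi;\HH_0)$ that satisfies \eqref{eq:unbiased} and, for all $Q$ with $h_Q$ in some $L^1$-neighborhood of $h_{Q_1}$,
\begin{equation}\label{eq:efficient}
\E_{h_Q}\|\xi_1\|_\HH^2\le C,\qquad\E_{h_Q}\langle\xi_1,z\rangle^2\le\rho^{-1}+C\gamma\quad\text{whenever }\|z\|_{L^2(q_Q)}\le1.
\end{equation}

To see this, let $G=(1-\epsilon)Q_1+\epsilon Q_0$ with $0<\epsilon\le\gamma$, so that $\epsilon\pi\le h_G\le C_0\pi$. Let $\Pi$ be the orthogonal projection of $L^2(h_G)$ onto the closure of $\{h_\nu/h_G:\nu(\Theta)=0\}$. Put $\xi_1=\Pi\xi$, coordinatewise in an orthonormal basis of $\HH_0$. Then $\xi_1$ satisfies \eqref{eq:unbiased}, and $\E_{h_G}\|\xi_1\|_\HH^2\le C_0\E_\pi\|\xi\|_\HH^2$. For $z\in L^2(\underline r)$ we have $\langle\xi_1,z\rangle=\Pi\langle\xi,z\rangle$. By Lemma \ref{lem:fisher},
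\[
\|\langle\xi_1,z\rangle\|_{L^2(h_G)}=\sup_\nu\frac{|\langle q_\nu,z\rangle|}{J_h(G,\nu)^{1/2}}\le\min\Big\{\rho^{-1/2}\|z\|_{L^2(q_G)},\ \|\langle\xi,z\rangle\|_{L^2(h_G)}\Big\}.
\]
Suppose $\|h_Q-h_{Q_1}\|_1\le\epsilon$ and $\|z\|_{L^2(q_Q)}\le1$. Let $E=\{q_G>(1+\gamma)q_Q\}\subset\mathcal Y$. Applying the first bound to $z\ind_{E^c}$ and the second to $z\ind_E$ gives
\[
\|\langle\xi_1,z\rangle\|_{L^2(h_G)}\le\sqrt{(1+\gamma)/\rho}+\big(C_0\E_\pi\|\xi\ind_E\|_\HH^2\big)^{1/2}.
\]
By \eqref{eq:cont}, $\int_E\underline r\le\|q_G-q_Q\|_1/\gamma\le C\sqrt\epsilon/\gamma$. The finite measure $E\mapsto\E_\pi\|\xi\ind_E\|_\HH^2$ is absolutely continuous with respect to $\underline r$. So the last term is at most $\gamma$ once $\epsilon$ is small, and we fix such an $\epsilon$.

It remains to pass from $h_G$ to $h_Q$. We have $h_Q\le h_G/(1-\gamma)+|h_Q-h_{Q_1}|$ and $|\langle\xi_1,z\rangle|\le\|\xi_1\|_\HH$. By dominated convergence, $\int\|\xi_1\|_\HH^2|h_Q-h_{Q_1}|\le\gamma$ on a smaller neighborhood. This proves \eqref{eq:efficient}.

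The map $Q\mapsto h_Q$ is continuous from the weakly compact set $\cP(\Theta)$ into $L^1$. Hence there are finitely many estimators $\xi_j$ such that each $Q$ has an index $j(Q)$ for which $\xi_{j(Q)}$ satisfies \eqref{eq:efficient}.

\step3 We reduce to finite dimension and define the pilot. The functions $v\in\HH_0$ with $v/\underline r$ bounded are dense in $\HH_0$. Choose simple functions $\zeta_j:\mathcal X\to\HH_0$, with values of this kind, such that
\[
C_0\sum_j\E_\pi\|\xi_j-\zeta_j\|_\HH^2\le\gamma^4.
\]
Let $\mathcal A$ be the finite partition of $\mathcal X$ that they generate. Let $\mathcal V$ be the span of their values and $K=\dim\mathcal V$. We may take $K\ge1$, the case $\HH_0=\{0\}$ being trivial. By equivalence of norms on $\mathcal V$, there is $B<\infty$ with
\begin{equation}\label{eq:B}
\|v/q_Q\|_\infty\le\|v/\underline r\|_\infty\le B\|v\|_1\le B\|v/q_Q\|_{L^2(q_Q)}\qquad\text{for all }v\in\mathcal V\text{ and all }Q.
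\end{equation}

Let $P_0$ be the empirical measure of the first $n_0=\lceil\gamma n\rceil$ observations, and define
\[
\mathcal D(Q')=\sum_{A\in\mathcal A}\big((P_0-h_{Q'})\ind_A\big)^2+\gamma^{-4}\sum_j\big\|(P_0-h_{Q'})(\xi_j-\zeta_j)\big\|_\HH^2.
\]
This function is continuous in $Q'$. Let $\tilde Q$ be the first element of a fixed dense sequence with $\mathcal D(\tilde Q)\le\inf\mathcal D+1/n_0$. Write $h,q$ for the densities at the true $Q$ and $\tilde h,\tilde q$ for those at $\tilde Q$. Since $\E\mathcal D(Q)\le2/n_0$, Markov's inequality and the triangle inequality show that, with probability at least $1-\gamma$,
\begin{equation}\label{eq:pilotgen}
\sum_{A\in\mathcal A}\big((h-\tilde h)\ind_A\big)^2\le\frac{10}{\gamma^2n},\qquad\max_j\big\|(h-\tilde h)(\xi_j-\zeta_j)\big\|_\HH^2\le\frac{10\gamma^2}n.
\end{equation}

\step4 Let $j=j(\tilde Q)$. Let $\psi$ be an orthonormal basis of $\mathcal V/\tilde q$ in $L^2(\tilde q)$, so that $|\psi|\le B$ by \eqref{eq:B}. Put $u_k=\langle\zeta_j-\tilde h\zeta_j,\psi_k\rangle$. Run Algorithm \ref{alg} on the remaining $N=n-n_0$ observations, with $m=\lfloor\rho n\rfloor$ and $s=n^{-1/10}$. We apply Theorem \ref{thm:alg} conditionally on a pilot satisfying \eqref{eq:pilotgen}.

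By construction $(t^\top\psi)\tilde q=(h-\tilde h)\zeta_j$, while $q-\tilde q=(h-\tilde h)\xi_j$. So the first term of the bound is at most $C\gamma$.

By \eqref{eq:efficient} and the choice of $\zeta_j$, we have $\|\tilde\Sigma\|_{\rm op}\le\rho^{-1}+C\gamma$ and ${\rm tr}\,\tilde\Sigma\le\E_{\tilde h}\|\zeta_j\|_\HH^2\le C$. Also $M/N\to\rho/(1-\gamma)$. Thus, for large $n$, all eigenvalues of $S$ are at most $1+C\gamma$, and at most ${\rm tr}\,S\le C$ of them exceed $1$. This gives $\|(S-I)_+\|_F\le C\gamma$, with a constant that does not depend on $K$.

The quantities $K$, $B$ and $\sup|u|$ are bounded uniformly in $n$ and $\tilde Q$. Since $u$ is constant on the cells of $\mathcal A$, \eqref{eq:pilotgen} gives $|t|+\|\Sigma-\tilde\Sigma\|_F=O(n^{-1/2})$. The remaining terms therefore tend to zero uniformly in $Q$. We conclude that $\limsup\delta(n,\lfloor\rho n\rfloor)\le C\gamma$, and $\gamma$ was arbitrary.
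\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:finite}]
By Theorem \ref{thm:general}(i), we may assume $\eta<\infty$. Assumption \ref{as:source} holds with $Q_0$ uniform. If $h_\nu=0$, then $\nu(\Theta)=0$, and $q_\nu=0$ by Lemma \ref{lem:fisher}. Hence $h_\nu\mapsto q_\nu$ is a well-defined linear map. Any linear extension of it to $\R^{\mathcal X}$ provides the $\xi$ of Assumption \ref{as:target}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:def}]
Assumption \ref{as:source} holds with $\pi=f(\cdot\,;b)$ and $C_0=g(0)/g(b)$. Comparing two point masses in $(0,b]$ shows $\eta>0$. The statistic $e_k(x)=\ind(x\ge k)\,w(x-k)/w(x)$ has mean $\theta^k$ under $f(\cdot\,;\theta)$, and $\E_\pi e_k^2=g(b)V_k$.

\step1 Let $\sigma^2>\sigma_*^2$ and $\underline r=\min_{\theta\in[0,b]}\varphi_\theta$. Put $d_k=\partial_\theta^k\varphi_\theta|_{\theta=0}$. Lemma \ref{lem:gauss} gives $\|d_k\|_\HH^2\le k!\,\sigma^{-2k}e^{C\sqrt k}$ for $k\ge1$. The $k$th term of $\xi=\sum_{k\ge0}e_kd_k/k!$ therefore has norm at most
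\[
C\big(V_k/(k!\,\sigma^{2k})\big)^{1/2}e^{C\sqrt k}
\]
in $L^2(\pi;\HH)$, and these norms are summable. The mean of $\xi$ under $f(\cdot\,;\theta)$ is $\sum_k\theta^kd_k/k!=\varphi_\theta$. So Assumption \ref{as:target} holds and Theorem \ref{thm:general} applies.

\step2 We show that $\eta<\infty$ forces $\sigma_*^2\le\sigma^2$. With Theorem \ref{thm:general}(i), this proves the second claim. Let $G$ be the point mass at $b$, and let $z_k(y)=\sigma^k\He_k(y/\sigma)$ for $k\ge1$. By Lemmas \ref{lem:fisher} and \ref{lem:gauss}, every $\nu$ of mass zero satisfies
\[
\Big(\int\theta^k\dd\nu\Big)^2=\langle q_\nu,z_k\rangle^2\le\eta\,k!\,\sigma^{2k}e^{C\sqrt k}\,J_h(G,\nu).
\]
The Riesz representation theorem gives $U\in L^2(\pi)$ with $\E_\pi U^2\le\eta\,k!\,\sigma^{2k}e^{C\sqrt k}$ and $h_\nu U=\int\theta^k\dd\nu$ for all such $\nu$. Thus $U$ has mean $\theta^k+c$ under $f(\cdot\,;\theta)$, where $c=\E_\pi U-b^k$. Uniqueness of power series coefficients gives $e_k=U-c$. Hence $V_k\le C(k!\,\sigma^{2k}e^{C\sqrt k}+b^{2k})$, as required.

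\step3 For the negative binomial family, $w(x-1)/w(x)$ is bounded, so $V_k\le C^{k+1}$. For $w(x)=(x!)^{-\alpha}$,
\[
V_k=(k!)^\alpha b^k\sum_{j\ge0}\binom{k+j}j^\alpha\frac{b^j}{(j!)^\alpha}.
\]
The sum lies between $1$ and $C2^{\alpha k}$, which settles $\alpha\ne1$. For $\alpha=1$, use \eqref{eq:laguerre}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:eta}]
For point masses at $\theta$ and $b$, the ratio of the two divergences tends to $b/\sigma^2$ as $\theta\uparrow b$. This is the lower bound.

Every polynomial $F(\theta)$ has polynomial unbiased estimators $U_F$ in the Poisson model and $z_F$ in the Gaussian model. The Charlier and Hermite expansions give the classical identities
\begin{equation}\label{eq:var}
\Var_\theta U_F=\sum_{j\ge1}\frac{\theta^j}{j!}F^{(j)}(\theta)^2,\qquad\Var_\theta z_F=\sum_{j\ge1}\frac{\sigma^{2j}}{j!}F^{(j)}(\theta)^2.
\end{equation}
See \citet{Morris82} for these expansions, and \citet{Kunisky21} for a related comparison of families through them.

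Let $L\le1$ be the claimed upper bound. Since $\theta^j\le\theta\sigma^{2j-2}\le(\theta/b)L\sigma^{2j}$,
\[
L\,\Var_\theta z_F-\Var_\theta U_F\ge L(1-\theta/b)\Var_\theta z_F.
\]
Taylor's formula, Cauchy--Schwarz and convexity give
\[
\big(F(b)-F(\theta)\big)^2\le\big(e^{(b-\theta)^2/\sigma^2}-1\big)\Var_\theta z_F\le(1-\theta/b)\big(e^{b^2/\sigma^2}-1\big)\Var_\theta z_F.
\]
Moreover, $(1-L)(e^{b^2/\sigma^2}-1)\le L$. So for every $G\in\cP([0,b])$,
\[
(1-L)\Var_GF\le(1-L)\E_G\big(F(b)-F(\theta)\big)^2\le\E_G\big[L\,\Var_\theta z_F-\Var_\theta U_F\big].
\]
By the law of total variance, this says $\Var_{h_G}U_F\le L\,\Var_{q_G}z_F$. If $\nu$ has mass zero and $|\nu|\le G/2$, it follows that
\[
\langle q_\nu,z_F\rangle^2=(h_\nu U_F)^2\le L\,J_h(G,\nu)\,\Var_{q_G}z_F.
\]
The $z_F$ range over all polynomials, which are dense in $L^2(q_G)$ because $q_G$ has exponential moments. Hence $J_q\le LJ_h$, and Lemma \ref{lem:fisher} finishes the proof.
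\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:reverse}]
(i) Both assumptions hold with the tensor products of the $\pi$, $\underline r$ and $\xi$ in the proof of Theorem \ref{thm:def}. The multi-index version of \eqref{eq:var} gives $\Var_\theta U_F\le\Var_\theta z_F$. The end of the preceding proof, with $L=1$, gives $\eta\le1$.

(ii) Now \eqref{eq:var} gives $\Var_\theta z_F\le\Var_\theta U_F$, and the same argument with the roles exchanged gives $\eta\le1$. Assumption \ref{as:source} holds with $Q_0$ uniform on $\{\theta_-,b\}$. For Assumption \ref{as:target}, take $\underline r=e^{\theta_--b}\Pois(\cdot\,;\theta_-)$ and
\[
\xi(x)=\sum_{k\ge0}\frac{\sigma^k}{k!}\He_k\Big(\frac{x-\theta_-}\sigma\Big)\,\partial_\theta^k\Pois(\cdot\,;\theta)\big|_{\theta=\theta_-}.
\]
Differentiating the identity above \eqref{eq:fock}, with $\theta_-$ in place of $b$, shows that the $k$th derivative has squared $\HH$-norm $e^{b-\theta_-}k!/\theta_-^k$. By Lemma \ref{lem:gauss}, the $k$th term has norm at most $C(\sigma^2/\theta_-)^{k/2}e^{C\sqrt k}$, which is summable. In both cases Theorem \ref{thm:general} applies.
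\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Here $\pi=\Pois(\cdot\,;b)$, so that $h_Q\le e^b\pi$ for all $Q$. Steps 1--4 prove (i). It suffices to treat $\sigma^2=b$, since further Gaussian noise can be added afterwards, and to take $n$ large. Theorem \ref{thm:def} does not cover this case, and we let the dimension $K$ grow with $n$.

\step1 We choose the parameters and the pilot. Let $K$ be the largest integer with $K!\,(2/b)^K\le n$, and let $\epsilon=2^{-K/10}$. Then $K\sim\log n/\log\log n$, so $e^{O(K)}=n^{o(1)}$ and $\log n=e^{o(K)}$. Write $x\preceq y$ if $x\le e^{o(K)}y$, where the $o(K)$ term depends only on $b$ and $n$. By the choice of $K$,
\begin{equation}\label{eq:K}
n\epsilon^{10}\preceq K!/b^K\le n\epsilon^{10}.
\end{equation}
This choice has two purposes. Moments of $Q$ beyond order $K$ will be negligible, while statistics of degree $K$ will still obey a central limit theorem.

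Let $\tilde Q$ be the NPMLE computed from the first $n_0=\lceil\epsilon n\rceil$ counts. As before, write $h,q,\tilde h,\tilde q$ for the densities at $Q$ and $\tilde Q$. By Lemma \ref{lem:npmle} and Markov's inequality, with probability at least $1-\epsilon$,
\begin{equation}\label{eq:pilot}
\|(h-\tilde h)/\pi\|_{L^2(\pi)}\preceq n^{-1/2}\epsilon^{-1}.
\end{equation}
We condition on a pilot satisfying \eqref{eq:pilot}. In Steps 2--4, $\|\cdot\|$ is the norm of $L^2(\tilde q)$.

\step2 We construct $\psi$. For $a\in\R^K$, define
\[
p_a=\sum_{k=1}^K\frac{a_k}{k!}\,\partial_\theta^k\Pois(\cdot\,;\theta)\Big|_{\theta=b/2},\qquad v_a=\sum_{k=1}^K\frac{a_k}{k!}\,\partial_\theta^k\varphi_\theta\Big|_{\theta=b/2},\qquad z_a=v_a/\tilde q.
\]
Put $h^+=\tilde h+\epsilon\pi$, and let
\[
\|a\|_+^2=\sum_xp_a(x)^2/h^+(x),\qquad\|a\|_*^2=\sum_{k=1}^Ka_k^2/(k!\,b^k).
\]
The ratio $v_a/\varphi_{b/2}$ is a polynomial of degree at most $K$, with norm $\|a\|_*$ in $L^2(\varphi_{b/2})$. Lemma \ref{lem:gauss} gives
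\begin{equation}\label{eq:norms}
\|a\|_*\preceq\|z_a\|,\qquad\int v_a^2\varphi_b/\tilde q^2\preceq\|z_a\|^2,\qquad\E_{\tilde q}z_a^4\le n^{o(1)}\|z_a\|^4.
\end{equation}

By Proposition \ref{prop:eta}, $\eta_\sigma=1$. Apply Lemma \ref{lem:fisher}(c), with $G$ equal to $\tilde Q$ plus a mass $\epsilon$ at $b$, to finite differences approximating the derivatives above. These converge in $L^2(1/\pi)$ on the Poisson side, because $\theta\mapsto\Pois(\cdot\,;\theta)$ is an entire function with values in that space. They converge pointwise on the Gaussian side. Fatou's lemma gives $\int v_a^2/(\tilde q+\epsilon\varphi_b)\le\|a\|_+^2$. Since $1/\tilde q-1/(\tilde q+\epsilon\varphi_b)\le\epsilon\varphi_b/\tilde q^2$, we deduce from \eqref{eq:norms} that
\begin{equation}\label{eq:contract}
\|z_a\|^2\le\big(1+\epsilon e^{o(K)}\big)\|a\|_+^2.
\end{equation}

The functions $z_a$ are centered under $\tilde q$ but may be unbounded, so we truncate them. Let $\psi^0$ be an orthonormal basis of the $K$-dimensional space $\{z_a\}$. By \eqref{eq:norms}, $\E_{\tilde q}|\psi^0|^4\le n^{o(1)}$. Let $E=\{|\psi^0|\le n^{1/50}\}$, which has $\tilde q$-probability at least $1/2$. Define the orthogonal projection
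\[
\Gamma z=\ind_E\big(z-\E_{\tilde q}[z\mid E]\big).
\]
Using $\E_{\tilde q}z_a=0$ and $|z_a|\le|\psi^0|\,\|z_a\|$, we get
\begin{equation}\label{eq:trunc}
\|z_a-\Gamma z_a\|^2\le2\,\E_{\tilde q}z_a^2\ind_{E^c}\le n^{-1/25+o(1)}\|z_a\|^2.
\end{equation}
Also $|\Gamma z_a|\le2n^{1/50}\|z_a\|\le4n^{1/50}\|\Gamma z_a\|$. Let $\psi$ be an orthonormal basis of $\{\Gamma z_a\}$. It is centered, and $|\psi|\le B:=4n^{1/50}$.

\step3 We construct $u$. By \eqref{eq:norms} and \eqref{eq:contract}, $\|a\|_*\preceq\|a\|_+$, so $\|\cdot\|_+$ is a Euclidean norm. Let $a^{(1)},\dots,a^{(K)}$ be orthonormal for it. Put $U_j=p_{a^{(j)}}/h^+$ and $U=(U_1,\dots,U_K)^\top$. Let $A$ be the matrix whose $j$th column holds the coordinates of $\Gamma z_{a^{(j)}}$ in the basis $\psi$. Define
\[
u=A(U-\E_{\tilde h}U).
\]
By \eqref{eq:contract}, $\|A\|_{\rm op}^2\le1+\epsilon e^{o(K)}$. Since $\sum_xUU^\top h^+=I$ and $\tilde h\le h^+$,
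\begin{equation}\label{eq:op}
\|\tilde\Sigma\|_{\rm op}\le1+\epsilon e^{o(K)}.
\end{equation}
Orthonormality and Bessel's inequality give, for every $a$ and every sequence $e(x)$,
\begin{equation}\label{eq:repro}
\Big(A\sum_xU(x)p_a(x)\Big)^\top\psi=\Gamma z_a,\qquad\Big|\sum_xU(x)e(x)\Big|\le\epsilon^{-1/2}\|e/\pi\|_{L^2(\pi)}.
\end{equation}
Next, $\|a^{(j)}\|_*\preceq1$ implies $|a_k^{(j)}|\preceq(k!\,b^k)^{1/2}$. By Lemma \ref{lem:poisson} with $p=4$,
\[
\|U_j\|_{L^4(\pi)}\preceq\epsilon^{-1}\sum_{k=1}^K(k!/b^k)^{1/4}\preceq\epsilon^{-1}(K!/b^K)^{1/4}.
\]
Together with \eqref{eq:K} and $\tilde h\le e^b\pi$, this gives
\begin{equation}\label{eq:fourth}
\E_\pi|u|^4\preceq n\epsilon^6.
\end{equation}

\step4 Run Algorithm \ref{alg} on the remaining $N=n-n_0$ counts, with $m=n$ and $s=\epsilon^{1/2}$. We bound each term in Theorem \ref{thm:alg}.

Let $a_k=\int(\theta-b/2)^k\dd(Q-\tilde Q)$, so that $|a_k|\le2(b/2)^k$ for all $k$, and let $a=(a_1,\dots,a_K)$. Expand both kernels at $b/2$. Lemma \ref{lem:gauss}, Lemma \ref{lem:poisson} with $p=2$, and \eqref{eq:K} give
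\begin{align*}
\Big\|\frac{h-\tilde h-p_a}\pi\Big\|_{L^2(\pi)}+\Big\|\frac{q-\tilde q-v_a}{\tilde q}\Big\|
&\le4\sum_{k>K}2^{-k}\Big(\frac{b^k}{k!}\Big)^{1/2}e^{Ck^{3/4}}\\
&\preceq2^{-K}\Big(\frac{b^K}{K!}\Big)^{1/2}\preceq n^{-1/2}\epsilon^5.
\end{align*}
With \eqref{eq:pilot} and \eqref{eq:contract}, this yields $\|z_a\|\le2\epsilon^{-1/2}\|p_a/\pi\|_{L^2(\pi)}\le n^{-1/2+o(1)}$. Since $t=A\sum_xU(x)(h-\tilde h)(x)$, \eqref{eq:repro} gives $\|t^\top\psi-\Gamma z_a\|\preceq n^{-1/2}\epsilon^4$. Combining these bounds with \eqref{eq:trunc},
\[
\sqrt n\,\|q/\tilde q-1-t^\top\psi\|\preceq\epsilon^4,\qquad|t|\le n^{-1/2+o(1)}.
\]

Since $M/N\le1+3\epsilon$, \eqref{eq:op} gives $\|(S-I)_+\|_F\preceq\epsilon$. By Cauchy--Schwarz, \eqref{eq:pilot} and \eqref{eq:fourth}, we have $\sum_x|u|^2|h-\tilde h|\preceq\epsilon^2$. Hence $\|\Sigma-\tilde\Sigma\|_F\preceq\epsilon^2$ and $\E_h|u|^2\preceq1$. Therefore
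\[
\frac{\E_h|u|^3}{s^3\sqrt N}\le\frac{(\E_h|u|^2\,\E_h|u|^4)^{1/2}}{s^3\sqrt N}\preceq\epsilon^{3/2},\qquad\sqrt K\,s^2\preceq\epsilon.
\]
The last term in Theorem \ref{thm:alg} is at most a negative power of $n$, since $B=4n^{1/50}$. Adding the probability that \eqref{eq:pilot} fails, we obtain $\delta_\sigma(n,n)\le2^{-K/10}e^{o(K)}$. As $(\log2)/10>1/15$, this proves (i).

\step5 We prove (ii). The statements about the value of $\eta_\sigma$ follow from Proposition \ref{prop:eta} and the inequality $1-e^{-x}\le x$. For $\sigma^2>b$, the equivalence is Theorem \ref{thm:def}. For $\sigma^2=b$, it follows from (i) and Theorem \ref{thm:general}(i).

\step6 We turn to (iii), with $\sigma^2<b$ and $m=\lfloor n^{1-\kappa/\log\log n}\rfloor$. Suppose first that $\kappa>(1+\gamma)\log(b/\sigma^2)$ for some $\gamma>0$. Let $\hat Q$ be the NPMLE from all $n$ counts, and output $m$ independent draws from $q_{\hat Q}$. The squared total variation error is at most $m\,\E\int(q-q_{\hat Q})^2/q$.

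Let $\Delta_k=\int(\theta-b)^k\dd(Q-\hat Q)$ and $D=\|(h-h_{\hat Q})/\pi\|_{L^2(\pi)}$. By \eqref{eq:fock}, $|\Delta_k|\le\min\{D(k!\,b^k)^{1/2},\,2b^k\}$. Put $k_0=\lceil(1+\gamma)\log n/\log\log n\rceil$. Expanding $\varphi_\theta$ at $b$ and using Lemma \ref{lem:gauss},
\[
\Big(\int\frac{(q-q_{\hat Q})^2}q\Big)^{1/2}\le\sum_{k\ge1}\frac{|\Delta_k|\,e^{C\sqrt k}}{(k!\,\sigma^{2k})^{1/2}}\le D\Big(\frac b{\sigma^2}\Big)^{k_0/2}e^{o(k_0)}+\sum_{k>k_0}\frac{C^k}{\sqrt{k!}}.
\]
The last sum is $n^{-(1+\gamma)/2+o(1)}$. By Lemma \ref{lem:npmle}, the squared error is at most $(m/n)(b/\sigma^2)^{k_0}e^{o(k_0)}$, which tends to zero.

\step7 Suppose finally that $\kappa+\gamma<\log(b/\sigma^2)$ for some $\gamma>0$. Let $k=\lfloor\log n/\log\log n\rfloor$. The shifted Legendre polynomial $P_k$ satisfies $|P_k|\le1$ on $[0,1]$ and
\[
\int_0^1x^jP_k(x)\dd x=\frac{(j!)^2}{(j-k)!\,(j+k+1)!}\quad\text{for }j\ge k,
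\]
while the integral vanishes for $j<k$. Let $G$ be the equal mixture of the point mass at $b$ and the uniform law on $[0,b]$. Let $\nu$ have density $P_k(1-\theta/b)/(2b)$ on $[0,b]$. Then $G+t\nu$ is a probability measure for $0\le t\le1$.

Now put $\Delta_j=\int(\theta-b)^j\dd\nu$. The formula above gives $|\Delta_k|\ge C^{-k}$ and $|\Delta_{k+j}|\le|\Delta_k|\,b^j\binom{k+j}j$. By $h_G\ge\pi/2$, \eqref{eq:fock} and \eqref{eq:laguerre},
\[
\chi^2(h_{G+t\nu}\Vert h_G)\le\frac{2t^2\Delta_k^2}{k!\,b^k}\sum_{j\ge0}\binom{k+j}j\frac{b^j}{j!}\le\frac{2t^2\Delta_k^2}{k!\,b^k}\,e^{C\sqrt k}.
\]
Define $t_0>0$ by $t_0^2\Delta_k^2=k!\,b^ke^{-\gamma k}/n$. Then $t_0^2\le(Ck)^k/n\le(C/\log\log n)^k\to0$. Fix $R$ and let $Q_i=G+(i-1)t_0\nu$ for $i=1,\dots,R$. We have $n\chi^2(h_{Q_i}\Vert h_{Q_1})\to0$, so $\TV(h_{Q_i}^{\otimes n},h_{Q_1}^{\otimes n})\to0$.

Under the $q_{Q_i}$, the means of $\sigma^k\He_k((Y-b)/\sigma)$ are spaced $t_0|\Delta_k|$ apart. Its variances are at most $k!\,\sigma^{2k}e^{C\sqrt k}$, by Lemma \ref{lem:gauss}. Moreover,
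\[
\frac{m\,t_0^2\Delta_k^2}{k!\,\sigma^{2k}e^{C\sqrt k}}=\frac mn\Big(\frac b{\sigma^2}\Big)^ke^{-\gamma k-C\sqrt k}\to\infty.
\]
Chebyshev's inequality gives $\TV(q_{Q_i}^{\otimes m},q_{Q_j}^{\otimes m})\to1$ for $i\ne j$. By Lemma \ref{lem:many}, $\liminf\delta_\sigma(n,m)\ge1-1/R$. Letting $R\to\infty$ completes the proof.
\end{proof}

\subsection{Auxiliary lemmas}

The first lemma is a version of the $\chi^2$ characterization of the less noisy order \citep{Makur18}.

\begin{lemma}\label{lem:fisher}
For $0<L<\infty$, the following are equivalent, where $\nu$ always has mass zero.
\begin{itemize}
\item[(a)] $\eta\le L$.
\item[(b)] $J_q(G,\nu)\le LJ_h(G,\nu)$ whenever $G\in\cP(\Theta)$ and $|\nu|\le G/2$.
\item[(c)] $J_q(G,\nu)\le LJ_h(G,\nu)$ for all finite positive $G$ and all $\nu$.
\end{itemize}
\end{lemma}

\begin{proof}
If $|\nu|\le G/2$, then $\KL(h_{G+t\nu}\Vert h_G)=t^2J_h/2+O(|t|^3)$, and likewise for the target. So (a) implies (b). By homogeneity, (b) gives
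\[
J_q(G+t|\nu|,\nu)\le LJ_h(G+t|\nu|,\nu)\le LJ_h(G,\nu)
\]
for all $G$, $\nu$ and $t>0$. Monotone convergence as $t\downarrow0$ gives (c). Finally, let $\nu=Q-Q'$. Taylor's formula gives $\KL(h_Q\Vert h_{Q'})=\int_0^1(1-t)J_h(Q'+t\nu,\nu)\dd t$, and likewise for the target. So (c) implies (a).
\end{proof}

\begin{lemma}\label{lem:many}
Suppose that $Q_1,\dots,Q_R$ satisfy $\TV(h_{Q_i}^{\otimes n},h_{Q_1}^{\otimes n})\le\alpha$ for all $i$, and $\TV(q_{Q_i}^{\otimes m},q_{Q_j}^{\otimes m})\ge1-\beta$ for all $i\ne j$. Then $\delta(n,m)\ge1-1/R-\alpha-R\beta$.
\end{lemma}

\begin{proof}
Intersecting the acceptance regions of optimal pairwise tests gives disjoint sets $E_i$ with $q_{Q_i}^{\otimes m}(E_i)\ge1-R\beta$. For any $\Lambda$, some $i$ has $\Lambda h_{Q_1}^{\otimes n}(E_i)\le1/R$. For this $i$, $\Lambda h_{Q_i}^{\otimes n}(E_i)\le1/R+\alpha$.
\end{proof}

\begin{lemma}\label{lem:gauss}
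Let $\theta_0\in[0,b]$ and $Y\sim\varphi_{\theta_0}$. Let $P$ be a polynomial of degree at most $k$, where $k\ge1$, and let $\omega$ satisfy $|\log\omega(y)|\le A(1+|y|)$. Then, with $C=C(A,b,\sigma)$,
\[
e^{-C\sqrt k}\,\E P^2\le\E P^2\omega\le e^{C\sqrt k}\,\E P^2,\qquad\E P^4\omega^3\le e^{Ck}(\E P^2)^2.
\]
The condition on $\omega$ holds, with $A=A(b,\sigma)$, for any product of at most two ratios of functions lying between $\min_{\theta\in[0,b]}\varphi_\theta$ and $\max_{\theta\in[0,b]}\varphi_\theta$. In particular, every function $W$ in this range satisfies $\int(\partial_\theta^k\varphi_\theta|_{\theta=\theta_0})^2/W\le k!\,\sigma^{-2k}e^{C\sqrt k}$.
\end{lemma}

\begin{proof}
Gaussian hypercontractivity states that $\|P\|_p\le(p-1)^{k/2}\|P\|_2$ for $p\ge2$ \citep[Chapter 5]{Janson97}. The Gaussian moment generating function gives $\|\omega^{\pm1}\|_p\le e^{Cp}$ for $p\ge1$. With $p=2+k^{-1/2}$, H\"older's inequality yields
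\[
\E P^2\omega^{\pm1}\le\|P\|_p^2\,\|\omega^{\pm1}\|_{p/(p-2)}\le e^{C\sqrt k}\,\E P^2.
\]
The lower bound follows from $(\E P^2)^2\le\E P^2\omega\cdot\E P^2\omega^{-1}$. For the fourth moment, use $\E P^4\omega^3\le\|P\|_8^4\|\omega\|_6^3$. The last two claims hold because $\log(\varphi_\theta/\varphi_{\theta'})$ is affine with bounded coefficients, and $\He_k$ has squared Gaussian norm $k!$.
\end{proof}

\begin{lemma}\label{lem:poisson}
Let $\pi=\Pois(\cdot\,;b)$. For $p\in\{2,4\}$ and $k\ge1$, with $C=C(b)$,
\[
\big\|\partial_\theta^k\Pois(\cdot\,;\theta)|_{\theta=b/2}\big/\pi\big\|_{L^p(\pi)}\le(k!/b^k)^{1-1/p}\,e^{Ck^{3/4}}.
\]
\end{lemma}

\begin{proof}
We have $\Pois(x;\theta)/\pi(x)=e^{b-\theta}(\theta/b)^x$. On the complex circle $|\theta-b/2|=R$, its modulus is at most $e^{b+R}(1+R/b)^x$. By Cauchy's estimate and the Poisson generating function, the norm is at most
\[
k!\,R^{-k}\exp\Big(b+R+\frac{(b+R)^p}{p\,b^{p-1}}\Big).
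\]
Take $R^p=b^{p-1}k$. The exponent becomes $k/p+O(k^{3/4})$, and $(e/k)^k\le e\sqrt k/k!$ gives the claim.
\end{proof}

The last lemma is a crude form of the Hellinger bound of \citet{Jana22}. We include its short proof.

\begin{lemma}\label{lem:npmle}
Let $\hat Q$ be the NPMLE over $\cP([0,b])$ based on $n\ge2$ draws from \eqref{eq:model}, and let $\pi=\Pois(\cdot\,;b)$. Then $\E\sum_x(h_Q-h_{\hat Q})^2/\pi\le C(b)\log n/n$.
\end{lemma}

\begin{proof}
Let $h^{\rm obs}$ be the empirical distribution. The NPMLE minimizes $\KL(h^{\rm obs}\Vert\,\cdot\,)$ over the model. Since $h_Q,h_{\hat Q}\le e^b\pi$ and $\sum(\sqrt p-\sqrt{p'})^2\le\KL(p\Vert p')$,
\[
\sum_x(h_Q-h_{\hat Q})^2/\pi\le4e^b\sum_x\big(h_Q^{1/2}-h_{\hat Q}^{1/2}\big)^2\le16e^b\,\KL(h^{\rm obs}\Vert h_Q).
\]
Size-biasing each binomial count and applying Jensen's inequality gives
\[
\E\,\KL(h^{\rm obs}\Vert h_Q)\le\sum_xh_Q(x)\log\Big(1+\frac1{nh_Q(x)}\Big)\le\sum_x\min\Big\{\frac1n,\Big(\frac{b^x}{n\,x!}\Big)^{1/2}\Big\}.
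\]
Splitting the last sum at $x=\log n$ completes the proof.
\end{proof}

\end{document}
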